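# Worst-case Type I error of Bayesian goodness-of-fit tests for latent stochastic blockmodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karwa et al. test the fit of a stochastic blockmodel with $k$ latent blocks by averaging exact conditional $p$-values over the posterior of the block assignment. We determine, up to a constant factor in the exponent, how far this average can be from a valid $p$-value. We treat the classical blockmodel and the block-corrected chi-square statistic, with $k$ fixed and the number of nodes $n\to\infty$.

Take uniform priors on the edge probabilities and a Dirichlet parameter at most $1$. For $k\ge4$ we construct null models under which, with probability tending to one, the $p$-value has order $n^{-k^2/8+O(k)}$. Conversely, multiplying it by a constant times $n^{(k^2+2k-1)/2}$ makes it valid. An exponent of order $k^2$ is still needed if empty blocks are forbidden, or if the uniform prior is replaced by any law that dominates a multiple of a Beta law. Under the original prior and for every $k\ge2$, the Type I error also tends to one along dense, balanced, additive two-block models.

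**Keywords:** conditional tests; goodness-of-fit tests; Lindley's paradox; networks; posterior predictive $p$-values; stochastic blockmodels.

## 1. Introduction

The stochastic blockmodel (SBM) of Holland et al. (1983) is a basic description of group structure in a network. Its Bayesian treatment with latent blocks, as in Nowicki and Snijders (2001), is now routine. Tests of its fit include those of Lei (2016), Zhang and Amini (2023) and Jin et al. (2025), all of which are calibrated by limit theorems.

Karwa et al. (2024) take a finite-sample approach. When the blocks are known, they condition on the sufficient statistics and obtain an exact test. When the blocks are latent, they average the exact $p$-values over the posterior. They note that the calibration of such averages is debated, and support the level of the test by simulation. It is natural to ask how much of the known-block guarantee survives the averaging.

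The available theory is reassuring. If the parameters are drawn from the prior, a posterior predictive $p$-value is at most $\alpha$ with probability at most $2\alpha$ (Meng, 1994; see also Rubin-Delanchy and Lawson, 2014). In regular parametric models with asymptotically normal statistics, such $p$-values are asymptotically conservative (Robins et al., 2000). Neither result controls the worst case over the null hypothesis of an SBM, and we know of no earlier bounds on that worst case.

In this paper we show that Meng's factor $2$ must be replaced by $n^{\Theta(k^2)}$. This holds for the classical SBM with fixed $k\ge4$, with the statistic and the prior family of Karwa et al., and with a Dirichlet parameter at most $1$. The lower bound is attained with probability tending to one, so the size of the test tends to one at every nominal level. For large $k$ the same order persists for a broad class of priors with i.i.d. edge probabilities. All results concern the exact posterior and exact conditional distributions, so better sampling cannot remove the effect.

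The mechanism is the paradox of Lindley (1957): the posterior prefers a smaller model that a significance test rejects. Leeb and Pötscher (2005) describe the related lack of uniformity after model selection. That Bayesian blockmodels overlook small structures is known from Peixoto (2013) and Papamichalis and Ruane (2026), and sparsely linked cliques serve a similar purpose in Fortunato and Barthélemy (2007). Those papers study which partition is selected. Here we must control the conditional tail of one prescribed statistic over all partitions, including those with posterior probability as small as $n^{-\Theta(k^2)}$.

**Outline of the paper.** § 2 recalls the model and the test. § 3 gives the lower and upper bounds for the standard prior, and § 4 treats other priors. § 5 gives the dense example, and § 6 lists open questions. The longer proofs are in the Appendix.

## 2. The model and the Bayesian conditional test

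A block assignment $Z\in[k]^n$ divides the nodes into blocks $B_i$ of sizes $n_i$. Given a symmetric matrix $Q=[q_{ij}]$, the *ER-SBM* $\mathbb P_{Z,Q}$ places an edge on each dyad between $B_i$ and $B_j$ independently with probability $q_{ij}$. The null hypothesis consists of all these laws. We allow $q_{ij}\in\{0,1\}$. Replacing these values by $n^{-3}$ and $1-n^{-3}$ changes a law by at most $1/n$ in total variation, so our lower bounds also hold with finite log-odds.

Let $N_{ij}$ and $t_{ij}$ be the numbers of dyads and of edges of a graph $g$ between $B_i$ and $B_j$. Put $\hat q_{ij}=t_{ij}/N_{ij}$, and let $m_{uj}$ be the number of neighbors of $u$ in $B_j$. The *block-corrected chi-square* statistic is
$$\chi^2_Z(g)=\sum_{i,j}X_{ij},\qquad X_{ij}=\sum_{u\in B_i}\frac{(m_{uj}-n_j\hat q_{ij})^2}{n_j\hat q_{ij}},$$
with $X_{ij}=0$ when $t_{ij}=0$. The *fiber* of $g$ is the set of graphs with the same counts $t_{ij}$. The exact conditional $p$-value is
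$$p(Z,g)=\mathbb P\big(\chi^2_Z(G')\ge\chi^2_Z(g)\big),\qquad G'\text{ uniform on the fiber of }g.$$

A prior on $(Z,Q)$ defines a joint law $\mathbb M$ of $(Z,Q,G)$. Write $\pi$ for the prior of $Z$, and put $w(Z,g)=\mathbb M(Z,g)$ and $m(g)=\sum_Zw(Z,g)$. The Bayesian $p$-value of Karwa et al. is
$$p_{\rm bayes}(g)=\frac1{m(g)}\sum_Z w(Z,g)\,p(Z,g).$$

**Definition 2.1 (Standard prior).** The $q_{ij}$, $i\le j$, are independent and uniform on $[0,1]$. Independently, the labels are i.i.d. given their proportions, which are Dirichlet$(\gamma,\dots,\gamma)$.

This is the symmetric case of the prior used in the simulations of Karwa et al. They take it from Pati and Bhattacharya (2015), whose default is $\gamma=1/2$. It allows empty blocks, and it satisfies
$$w(Z,g)=\pi(Z)\prod_{i\le j}\Big[(N_{ij}+1)\binom{N_{ij}}{t_{ij}}\Big]^{-1},\qquad \pi(n_1,\dots,n_k)\asymp n^{1-k\gamma}\prod_i(n_i+1)^{\gamma-1}.\tag{1}$$
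Here $\pi(n_1,\dots,n_k)$ is the probability of the vector of block sizes.

**Definition 2.2 (Calibration exponent).** For a given prior, $c_k$ is the infimum of all $c$ such that, for all large $n$,
$$\mathbb P_{Z,Q}(p_{\rm bayes}\le\alpha)\le n^c\alpha\qquad\text{for all } Z,\ Q\text{ and }\alpha\in(0,1).$$

## 3. Calibration under the standard prior

### 3.1 A lower bound

**Definition 3.1 (Cliques with hubs).** Let $1\le J\le K$, $D\ge1$ and $d=D+1$. Divide the nodes into a set $L$ of $d$ nodes and $K$ cliques $V_1,\dots,V_K$ whose sizes differ by at most one. For each $a\le J$, join one node $h_a\in V_a$, its *hub*, to every node of $L$. There are no other edges. Call this graph $g_n(K,J,D)$.

Make each hub a block of its own. Then an ER-SBM with $K+J+1$ blocks generates this graph with probability one.

**Theorem 3.2.** *Fix $k\ge4$ and use the standard prior.*

*(a) For every $\gamma>0$, $p_{\rm bayes}(g_n(2,1,1))\to0$.*

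*(b) Let $\gamma\le k/2$, $D=\lceil(k-1)/4\rceil$, $K=2D$ and $J=k-1-K$. Then*
$$p_{\rm bayes}(g_n(K,J,D))\asymp n^{-JD},\qquad JD\ge\max\Big\{1,\frac{(k-4)(k+2)}8\Big\}.$$

The proof is in Appendix A. To see where the exponent comes from, consider one hub. Leaving it inside its clique multiplies the $p$-value by about $n^{-D}$, because all $d$ nodes of $L$ then choose the same neighbor by coincidence. Separating it gains a factor $n^{D}$ in posterior weight. It also introduces one parameter for each clique, at a total cost of $n^{-K}$. When $K=2D$, either choice contributes $n^{-D}$, and the contributions of the $J$ hubs multiply.

### 3.2 An upper bound for every statistic

**Proposition 3.3.** *Let $n\ge k$, and let $Z$ and $Q$ be independent under the prior. Suppose that $\pi$ is invariant under permutations of the nodes and charges every assignment with no empty block. Let $R$ be the minimum of $\pi(n_1,\dots,n_k)\,\mathbb M(G\in\mathcal F\mid Z)$ over all $Z$ in the support of $\pi$ and all fibers $\mathcal F$ of $Z$, and suppose $R>0$. Then under every null model,*
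$$\mathbb P(p_{\rm bayes}\le\alpha)\le2\alpha/\sqrt R.$$
*The same holds for any statistic that is invariant under relabeling the nodes of $(Z,g)$.*

*Proof.* Under any mixture of null models, $\mathbb P(p(Z,G)\le t)\le t$. Hence, for every event $E$,
$$\mathbb E[p(Z,G);E]\ge\int_0^1(\mathbb P(E)-t)_+\,dt=\mathbb P(E)^2/2.\tag{2}$$
Take $E=\{p_{\rm bayes}\le\alpha\}$. Under $\mathbb M$ the left side is at most $\alpha\mathbb M(E)$, which gives Meng's inequality $\mathbb M(E)\le2\alpha$.

Represent the null model with no empty block, splitting blocks if necessary. Let $\bar{\mathbb P}$ be the law of $(Z,G)$ after a uniformly random relabeling of the nodes. This relabeling does not change the probability of $E$. If $\Omega$ is the number of assignments with the sizes of $Z$, and $\mathcal F$ is the fiber of $g$, then
$$\bar{\mathbb P}(Z,g)\le\frac1{\Omega|\mathcal F|}\le \frac{w(Z,g)}R$$
on the support of $\bar{\mathbb P}$. Applying (2) to $\bar{\mathbb P}$ gives
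$$R\,\bar{\mathbb P}(E)^2/2\le\mathbb E_{\mathbb M}[p(Z,G);E]\le\alpha\mathbb M(E)\le2\alpha^2.\qquad\square$$

For the standard prior with $\gamma\le1$, equation (1) gives $R\ge c\,n^{-k(k+1)-(k-1)}$. Together with Theorem 3.2 this proves the following.

**Corollary 3.4.** *For the standard prior with $\gamma\le1$ and $k\ge4$,*
$$\max\Big\{1,\frac{(k-4)(k+2)}8\Big\}\le c_k\le\frac{k^2+2k-1}2.$$

## 4. Calibration under other priors

The example suggests two repairs: put prior atoms at the edge probabilities $0$ and $1$, or forbid empty blocks. Neither, applied on its own, changes the order of $c_k$.

**Theorem 4.1.** *Fix $k\ge12$, $c>0$ and an integer $\tau\ge1$. Let the $q_{ij}$ be i.i.d. with law $\nu$ and independent of $Z$, and let $\pi$ be invariant under permutations of the nodes. Both $\nu$ and $\pi$ may depend on $n$. Suppose that one of the following holds for all large $n$.*

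*(i) $\nu(dq)\ge c\,q^\tau(1-q)^\tau dq$, and every vector of block sizes, zeros allowed, has probability at least $n^{-\tau k}$.*

*(ii) $\nu$ is uniform, $\pi$ forbids empty blocks, and every vector of positive block sizes has probability at least $n^{-\tau k}$.*

*Then there are null models under which $p_{\rm bayes}\le n^{-k^2/50+Ck}$ with probability tending to one, and*
$$k^2/50-Ck\le c_k\le Ck^2,$$
*where $C$ depends only on $\tau$.*

Case (i) includes every fixed Beta prior, Jeffreys' prior among them, and its mixtures with arbitrary laws. The proof is in Appendix B.

Some restriction on the form of the prior is needed. The next proposition adapts the fixed-point idea behind the neutral measure of Levin (1976).

**Proposition 4.2.** *For all $n,k$ and $\alpha,\epsilon\in(0,1)$, there is a prior that dominates $\epsilon$ times the standard prior and satisfies*
$$\sup_{Z,Q}\mathbb P_{Z,Q}(p_{\rm bayes}\le\alpha)\le2\alpha\frac{1+\epsilon}{1-\epsilon}.$$

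*Proof.* Let $\mu_0$ be the standard prior, and let $\phi$ be continuous with $1_{[0,\alpha]}\le\phi\le1_{[0,\alpha(1+\epsilon)]}$. For priors $\mu,\mu'$, let $F(\mu,\mu')$ be the mean of $\phi(p_{\rm bayes})$ when the parameters are drawn from $\mu'$ and the test uses $(1-\epsilon)\mu+\epsilon\mu_0$.

The priors form a weakly compact convex set, and $F$ is continuous in $\mu$ and affine in $\mu'$. Under these conditions the minimax inequality of Fan (1972) gives a $\mu$ with $\sup_{\mu'}F(\mu,\mu')\le\sup_{\mu'}F(\mu',\mu')$. By Meng's inequality, the right side is at most $2\alpha(1+\epsilon)/(1-\epsilon)$. $\square$

This prior depends on $n$ and $\alpha$ and is not explicit. We make no claim about the power of the resulting test.

## 5. A dense additive SBM

The examples above have small blocks and extreme edge probabilities. Neither feature is needed for the Type I error to tend to one.

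**Theorem 5.1.** *Fix $k\ge2$ and use the standard prior with $\gamma<5/4$. Put*
$$\kappa=\min\{1/4,\ 5/4-\gamma\},\qquad \eta=(32\kappa\log n/n^3)^{1/4}.$$
*There are signs $x_u=\pm1$ with $\sum_ux_u=o(n)$ such that, under the additive SBM with log-odds $\eta(x_u+x_v)$,*
$$\frac{\log p_{\rm bayes}(G)}{\log n}\to-\frac\kappa2\quad\text{in probability.}$$

For $\gamma\le1$ the $p$-value is therefore $n^{-1/8+o(1)}$, although the two blocks are balanced and all edge probabilities tend to $1/2$. The posterior empties all but one block, much as it empties surplus mixture components in Rousseau and Mengersen (2011). The proof is in Appendix C.

## 6. Discussion

Exactness on every fiber does not pass to the posterior average. Under the priors of Corollary 3.4 and Theorem 4.1, restoring it by a multiplicative correction costs $n^{\Theta(k^2)}$. These are worst-case statements. They do not affect the known-block test, and they do not concern a fixed $Q$ with $k$ large, distinguishable blocks.

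The leading constant in Corollary 3.4 is not determined, and our bounds place it between $1/8$ and $1/2$. We have not settled the size of the test for $k\in\{2,3\}$ with $\gamma\ge5/4$, nor treated the degree-corrected model. It would also be useful to find a computable prior with the guarantee of Proposition 4.2.

## Appendix A. Proof of Theorem 3.2

Throughout the Appendix, $\ell=\log n$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$, uniformly in the parameters. Multiplicative constants may depend on $k$ and on the constants in the prior.

Call two nodes $u,v$ *alike* if, for every other node $y$, the numbers of common neighbors of $u,y$ and of $v,y$ differ by at most $n^{3/4}$. A graph *displays* a partition $\mathcal V$ if two nodes are alike exactly when they lie in the same class of $\mathcal V$. An assignment *refines* $\mathcal V$ if each block lies within a class.

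**Lemma A.1.** *Let $\mathcal V$ have at most $k$ classes, and let $\Omega$ be the multinomial coefficient of their sizes. For a prior invariant under permutations of the nodes:*

*(a) $\Omega\cdot\mathbb M(G\text{ displays }\mathcal V,\ Z\text{ does not refine }\mathcal V)$ is negligible;*

*(b) $\Omega\cdot\pi(Z\text{ refines }\mathcal V)\le k^k$.*

*Proof.* Given $(Z,Q)$, a count of common neighbors is a sum of independent indicators. By Hoeffding's inequality, the event that some block contains two nodes that are not alike is negligible. This event contains the events in (a) for all relabelings of $\mathcal V$. There are at least $\Omega/k!$ of them, and they are disjoint and equally likely. For (b), any $Z$ refines at most $k^k$ of the $\Omega$ ordered relabelings. $\square$

For the next lemma, suppose that $L$ is joined to $V_1,\dots,V_J$ as in Definition 3.1, and that $Z$ refines a partition having these sets among its classes. Let $L$ consist of $e+1$ blocks, and let $s_a$ be the size of the block of $h_a$. Let $Y$ be the sum of the $X_{ij}$ with one block in $L$ and the other in $V_1\cup\dots\cup V_J$.

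Say that hub $a$ *survives* in a graph of the fiber if, for each block of $L$, the edges from that block to the block of $h_a$ have a common endpoint in the latter.

**Lemma A.2.** *For $G'$ uniform on the fiber of $g$, the hubs survive independently, and hub $a$ does so with probability at most $s_a^{-(D-e)}$. If hub $a$ does not survive, then $Y(G')\le Y(g)+Jd^2-s_a$.*

*Proof.* Let $B_i$ be the block of $h_a$, and let $B_j\subset L$ have size $\lambda$. This pair carries $\lambda$ edges. They have a common endpoint in $B_i$ with probability $s_a/\binom{s_a\lambda}{\lambda}\le s_a^{1-\lambda}$. Different pairs of blocks are independent, which proves the first claim. Next,
$$X_{ij}=\frac{s_a}{\lambda}\sum_{u\in B_i}m_{uj}^2-\lambda,\qquad 0\le X_{ji}\le\lambda^2.$$
The sum of squares attains its maximum $\lambda^2$ in $g$. Without a common endpoint, $\lambda\ge2$ and the sum is at most $\lambda^2-2(\lambda-1)$, so $X_{ij}$ falls by at least $s_a$. The terms $X_{ji}$ total at most $Jd^2$, and the other pairs in $Y$ carry no edges. $\square$

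*Proof of Theorem 3.2.* For large $n$, the graph $g_n$ displays $\mathcal V=\{V_1,\dots,V_K,L\}$. By (1), an assignment with these blocks has weight at least $n^{-C}/\Omega$. By Lemma A.1, the assignments that do not refine $\mathcal V$ therefore have negligible posterior probability.

Group the refinements by *shape*. A shape specifies which labels are used in each class, the block sizes, and the labels of the hubs and of the nodes of $L$. Consider a shape with $b$ nonempty blocks. Up to constants and a factor common to all shapes, (1) gives three contributions:

- its prior probability is $\prod_{n_i>0}n_i^{\gamma-1}\prod_{a\le J}s_a$;
- the factors $(N_{ij}+1)^{-1}\asymp(n_in_j)^{-1}$ contribute $\prod_{n_i>0}n_i^{-b-1}$;
- the binomial coefficients contribute $\prod_{a\le J}s_a^{-d}$.

Its posterior probability is thus proportional, up to constants, to
$$\prod_{n_i>0}n_i^{\gamma-b-2}\prod_{a\le J}s_a^{-D}.\tag{3}$$

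(a) Fix $s_0\ge4$. Suppose a shape splits $L$ or has $s_1\le s_0$. In the first case merge the two blocks of $L$. In the second, merge the hub's block into the largest block of $V_1$. Lowering $b$ by one multiplies (3) by at least $cn^2$, since two blocks have size of order $n$. The factor $s_1^{-1}$ loses at most $n$. Each resulting shape arises in a bounded number of ways, so the shapes under consideration have posterior probability $O(1/n)$.

For every other shape, Lemma A.2 gives $p(Z,g_n)\le1/s_0$, because the terms outside $Y$ are constant on the fiber. Let $n\to\infty$ and then $s_0\to\infty$.

(b) Choose a largest block in each class and call the other blocks *extra*. Suppose there are $f$ extra blocks in the cliques and $e$ in $L$, and that $j\le f$ of the cliques with hubs are split. Relative to the unsplit shape, (3) is at most
$$C\,n^{-K(f+e)+Dj}\prod_{i\text{ extra}}n_i^{\gamma-b-2}.$$
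If there is an extra block, then $b\ge K+2$. Since $\gamma<K+3$, the product is summable over the sizes. As $K=2D$, the partition $\mathcal V$ has posterior probability tending to one, and the shapes with given $e,j$ have posterior probability $O(n^{-Ke-Dj})$.

By Lemma A.2, these shapes have $p(Z,g_n)=O(n^{-(J-j)(D-e)})$. Since $J\le K$,
$$Ke+Dj+(J-j)(D-e)\ge JD.$$
Thus $p_{\rm bayes}=O(n^{-JD})$. For the partition $\mathcal V$ itself, every graph in which all hubs survive ties with $g_n$. Its $p$-value is therefore at least $\prod_{a\le J}|V_a|/\binom{d|V_a|}{d}\asymp n^{-JD}$, which gives the matching bound.

Finally, $J\ge1$. Writing $D=(k-1)/4+\theta$ with $0\le\theta\le3/4$, we get $JD=(k-1)^2/8-2\theta^2\ge(k-4)(k+2)/8$. $\square$

## Appendix B. Proof of Theorem 4.1

This proof and the next combine tests with prior mass bounds, in the manner of Ghosal et al. (2000). Both use convex concentration (Talagrand, 1996): a convex, $\Lambda$-Lipschitz function $F$ of independent indicators satisfies
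$$\mathbb P(|F-\mathbb EF|\ge t)\le C\exp(-ct^2/\Lambda^2),\tag{4}$$
with absolute constants. In exponents, the constant in $O(k)$ depends only on $\tau$.

In both cases of the theorem, evaluating a Beta integral gives
$$\binom Nt\int q^t(1-q)^{N-t}d\nu\ge c'(N+1)^{-\tau-1}.\tag{5}$$
Proposition 3.3 now yields $c_k\le Ck^2$. It remains to construct the null models.

**The null models.** Put $J=\lfloor(k-2)/5\rfloor$, $K=k-2-J\ge4J$, $D=\lfloor J/2\rfloor$ and $d=D+1$. Let $\mathcal V$ consist of a set $L$ of size $d$ and classes $V_0,\dots,V_K$ whose sizes differ by at most one. Join $L$ to $V_1,\dots,V_J$ through hubs as in Definition 3.1, and put no edges inside $L$. Every other dyad is an edge independently, with a probability $r_{ab}$ that depends on its two classes.

Call $x$ *good* if $\nu([x-\delta,x+\delta])\le120\delta$ for all $\delta>0$. By the Hardy–Littlewood maximal inequality, the points that are not good have Lebesgue measure at most $0.05$. Draw the $r_{ab}$ independently and uniformly from the good points of $[0.7,0.8]$ if $a=b$, and of $[0.2,0.3]$ otherwise. In case (ii), *round* to the nearest integer each $r_{ab}$ that does not involve $V_0$. Set $r_{Lb}=0$ for $1\le b\le J$. Call a pair of classes *dense* if $0<r_{ab}<1$. For each $r$, the resulting law $\mathbb P_r$ is an ER-SBM with $K+J+2=k$ blocks.

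Let $\mathcal A_r$ be the set of graphs in the support of $\mathbb P_r$ with the following properties, for all $0\le b,b'\le K$:

- a node of class $a$ has $r_{ab}|V_b|\pm\ell\sqrt n$ neighbors in $V_b$;
- two nodes of classes $a,a'$ have $r_{ab}r_{a'b}|V_b|\pm\ell\sqrt n$ common neighbors in $V_b$;
- the edge count between $V_b$ and $V_{b'}$ is within $\ell n$ of its mean.

Hoeffding's inequality gives $\mathbb P_r(\mathcal A_r)\to1$ uniformly in $r$.

Every graph in $\mathcal A_r$ displays $\mathcal V$. Indeed, write $r_a=(r_{a0},\dots,r_{aK})$. Nodes of classes $a,a'$ have $\langle r_a,r_{a'}\rangle n/(K+1)+O(\ell\sqrt n)$ common neighbors. For $a\ne a'$,
$$\langle r_a-r_{a'},r_a\rangle-\langle r_a-r_{a'},r_{a'}\rangle=\|r_a-r_{a'}\|^2\ge0.16.$$
So a third node, taken from class $a$ or $a'$, distinguishes the two.

**Step 1: the marginal likelihood.** Let $Z_0$ have the blocks $\mathcal V$. In case (ii), also make $J$ nodes of $V_0$ into singleton blocks. Then $\pi(Z_0)\ge n^{-O(k)}/\Omega$.

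Binomial probabilities with $N$ trials and parameter $x\in[0.2,0.8]$ are $O(N^{-1/2})$. Applying this with $N+2\tau$ trials gives, for every $t$,
$$\int q^t(1-q)^{N-t}d\nu\ge c'(N+1)^{-1/2}x^t(1-x)^{N-t}.$$
A rounded pair contributes $1/(N+1)$. By (5), each pair $(L,V_a)$ with $1\le a\le J$ contributes at least $c'n^{-d-\tau-1}$. Hence, for $g\in\mathcal A_r$,
$$m(g)\ge w(Z_0,g)\ge\Omega^{-1}n^{-\rho-Jd-O(k)}\,\mathbb P_r(g).\tag{6}$$
Here $\rho=(K+1)(K+2)/2$ in case (i), and $\rho=(K+1)^2+JK/2$ in case (ii).

**Step 2: the cost of extra blocks.** Fix a refinement $Z$ of $\mathcal V$ with $\pi(Z)>0$. Let it have $f_0$ extra blocks in $V_0$, $f$ in $V_1\cup\dots\cup V_K$, and $e$ in $L$. Then $f_0+f+e\le J$, with equality in case (ii).

Call $(r,Q)$ *admissible* if two conditions hold:

- the $\mathbb P_{Z,Q}$-means of the counts defining $\mathcal A_r$ lie within twice the stated tolerances;
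- $N_{ij}|q_{ij}-r_{ab}|\le\ell^2$ for all block pairs within a rounded pair of classes.

For inadmissible $(r,Q)$, the probability $\mathbb P_{Z,Q}(\mathcal A_r)$ is negligible.

We bound the probability of admissibility when $r$ and $Q$ are drawn independently. Different pairs of classes involve disjoint sets of variables, so their bounds multiply.

For a dense pair $(V_a,V_b)$, the edge count confines $r_{ab}$, given $Q$, to an interval of length $O(\ell/n)$. Suppose also that $V_b$ is unsplit and $a\ne b$. Then all the $q_{ij}$ of this pair lie within $O(\ell/\sqrt n)$ of one good point. Given the first of them, each of the others satisfies this with probability $O(\ell/\sqrt n)$.

Up to powers of $\ell$, a dense pair therefore costs $n^{-1}$. If $V_b$ is unsplit, it costs a further $n^{-1/2}$ for each extra block of $V_a$. For a rounded pair the corresponding costs are $n^{-2}$ and $n^{-1}$. An extra block of $L$ likewise costs $n^{-1/2}$ in case (i), or $n^{-1}$ in case (ii), for each unsplit $V_b$ with $b>J$.

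At most $f$ of $V_1,\dots,V_K$ are split. In case (i) the total exponent is thus at least
$$\rho+\tfrac12f(K-f)+\tfrac12e(K-J-f)\ge\rho+\tfrac12(f+e)(K-J).$$
In case (ii) it is at least
$$(K+1)^2+\tfrac12f_0(K-f)+f(K-f)+e(K-J-f)\ge\rho+(f+e)(K/2-J).$$
Since $K\ge4J$, in both cases
$$\Pr\big((r,Q)\text{ admissible}\big)\le n^{-\rho-J(f+e)+o(1)}.\tag{7}$$

**Step 3: the terms outside $Y$.** Let $(r,Q)$ be admissible, let $G\sim\mathbb P_{Z,Q}$, and let $G'$ be uniform on the fiber of $G$. Then $G'$ also has law $\mathbb P_{Z,Q}$. We claim that on $\{G\in\mathcal A_r\}$, apart from a negligible event, every term outside $Y$ satisfies
$$|X_{ij}(G')-X_{ij}(G)|\le n^{0.95}.\tag{8}$$
Only dense pairs need attention, since $G$ and $G'$ agree on the others. Let $\bar m\le n_j\hat q_{ij}$ be the average of $m_{uj}$ over $B_i$, and put $S^2=\sum_{u\in B_i}(m_{uj}-\bar m)^2$. If $t_{ij}>0$, then
$$X_{ij}=\frac{S^2}{n_j\hat q_{ij}}+1_{i=j}\,\hat q_{ij}.$$
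There are three cases. In each we discard negligible events.

*Case $n_i\le n^{0.9}$.* Put $\mu=\mathbb Em_{uj}$ and use Bernstein's inequality. If $\mu\le\ell^4$, all $m_{uj}$ are at most $2\ell^4$, so $S^2\le2\ell^4n_i\bar m$. If $\mu>\ell^4$, all are within $\ell\sqrt\mu$ of $\mu$, so $S^2\le2\ell^2n_i\bar m$. Either way $X_{ij}=O(n^{0.9}\ell^4)$.

*Case $n_i>n^{0.9}$, $n_j=1$.* Here $X_{ij}$ is constant on the fiber.

*Case $n_i>n^{0.9}$, $n_j\ge2$.* Let $B_i\subset V_b$, and let $B_j$ lie in class $a$. Admissibility for the neighbors and common neighbors of two nodes of $B_j$ gives
$$\sum_{B_h\subset V_b}n_h(q_{hj}-r_{ab})^2=O(\ell\sqrt n).$$
Hence $q_{ij}\ge0.1$. The function $S/\sqrt{n_j}$ is convex and $\sqrt2$-Lipschitz, with mean at most $\sqrt n$. By (4), $S^2/n_j$ is within $O(\ell\sqrt n)$ of a constant. Also $|\hat q_{ij}-q_{ij}|\le n^{-0.4}$. So $X_{ij}$ is within $O(n^{0.6})$ of a constant. This proves (8).

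**Step 4: summation.** At least $J-f$ classes with hubs are unsplit. In each of them, a node of $L$ has $h_a$ as its only neighbor with probability at most $1/|V_a|$, by symmetry. These events are independent. By (8) and Lemma A.2, the inequality $\chi_Z^2(G')\ge\chi_Z^2(G)$ forces all these hubs to survive. For admissible $(r,Q)$ we obtain
$$\mathbb E_{Z,Q}[p(Z,G);\mathcal A_r]=O\big(n^{-(J-f)(d+D-e)}\big).$$
This combines with (7). Since $J-d-D\ge-1$,
$$J(f+e)+(J-f)(d+D-e)=Jd+JD+f(J-d-D)+fe\ge Jd+JD-J.$$
Summing over $Z$ with both parts of Lemma A.1, and averaging over $r$, gives
$$\operatorname*{avg}_r\ \sum_{g\in\mathcal A_r}m(g)\,p_{\rm bayes}(g)\le\Omega^{-1}n^{-\rho-Jd-JD+O(k)}.$$
By (6), some $r$ satisfies $\mathbb E_r[p_{\rm bayes};\mathcal A_r]\le n^{-JD+O(k)}$. Since $JD=k^2/50-O(k)$, Markov's inequality completes the proof. $\square$

## Appendix C. Proof of Theorem 5.1

Let $N=\binom n2$ and $\delta_u=\deg(u)-(n-1)/2$. Let $\mathbb P_0$ be the uniform law on graphs, and let $\mathbb P_1$ be the model of the theorem with i.i.d. uniform signs. It suffices to prove the limit under $\mathbb P_1$. Averaging then supplies fixed signs with $|\sum_u x_u|\le n^{2/3}$.

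**Step 1: the likelihood ratio.** Given the signs, the edge probabilities are $\frac12+\frac14\tanh(\eta)(x_u+x_v)$. If $|\sum_u x_u|\le n^{2/3}$, then
$$\mathbb E\delta_u=(1+o(1))\eta nx_u/4=o(\sqrt n),\qquad\operatorname{Var}\delta_u=n/4+O(1).$$
The Efron–Stein inequality bounds the variances of $\sum\delta_u^2$ and $\sum\delta_u^4$ by $O(n^3)$ and $O(n^5)$. Hence, under $\mathbb P_1$,
$$\sum_u\delta_u^2=\frac{n^2}4+(1+o_P(1))\frac{\eta^2n^3}{16},\qquad\sum_u\delta_u^4=(1+o_P(1))\frac{3n^3}{16},\qquad\sum_u\delta_u^6=O_P(n^4).\tag{9}$$

For given signs, the likelihood ratio against $\mathbb P_0$ is $\exp(\eta\sum_u x_u\delta_u)$ divided by one factor $\cosh\eta$ for each pair of equal signs. There are at least $(n^2-2n)/4$ such pairs, so
$$\frac{\mathbb P_1(g)}{\mathbb P_0(g)}\le(\cosh\eta)^{-(n^2-2n)/4}\prod_u\cosh(\eta\delta_u).$$
Using $\log\cosh y\le y^2/2-y^4/12+Cy^6$ and (9), we find that under $\mathbb P_1$,
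$$\log\frac{\mathbb P_1(G)}{\mathbb P_0(G)}\le(1+o_P(1))\frac{\eta^4n^3}{64}=\Big(\frac\kappa2+o_P(1)\Big)\log n.\tag{10}$$

**Step 2: the posterior.** Let $\mathcal A$ be the set of graphs that have $N/2\pm\ell n$ edges, satisfy $\|\delta\|\le n/2+\ell\sqrt n$, and satisfy
$$\Big|\sum_{u\in U,\,v\in W,\,u\ne v}(g_{uv}-\tfrac12)\Big|\le\ell\sqrt{|U||W|\max(|U|,|W|)}$$
for all node sets $U,W$. The function $\|\delta\|$ is convex and $\sqrt{2n}$-Lipschitz. By (4), Hoeffding's inequality and a union bound, $\mathbb P_0(\mathcal A^c)$ is negligible. By (10), $\mathbb P_1(\mathcal A)\to1$.

For any $(Z,Q)$, let $\Delta_{uv}$ be the edge probability minus $1/2$, and put $\beta_u=\sum_{v\ne u}\Delta_{uv}$. By the same inequalities, $\mathbb P_{Z,Q}(\mathcal A)$ is negligible unless, for all nonempty blocks,
$$|q_{ij}-\tfrac12|\le\frac{C\ell}{\sqrt{\min(n_i,n_j)}},\qquad\Big|\sum_{u<v}\Delta_{uv}\Big|\le C\ell n,\qquad\mathbb E\|\delta\|^2\le\frac{n^2}4+C\ell n^{3/2}.$$
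The first condition gives $\sum\Delta_{uv}^2=O(\ell^2n)$. Moreover,
$$\mathbb E\|\delta\|^2=\frac{n(n-1)}4-\sum_{u\ne v}\Delta_{uv}^2+\sum_u\beta_u^2.$$
The third condition therefore gives $|\beta_u|=O(\ell n^{3/4}n_i^{-1/2})$ for $u\in B_i$.

Let $B_1$ be a largest block. Integrate first over $q_{11}$, then over the $q_{1i}$, then over the $q_{ii}$, where $i\ne1$ runs over the nonempty blocks. The conditions confine these variables to intervals of lengths $O(\ell/n)$, $O(\ell n^{-1/4}n_i^{-1/2})$ and $O(\ell n_i^{-1/2})$. By (1),
$$\mathbb M(\mathcal A,\text{ at least two nonempty blocks})\le n^{-(k-1)\gamma-1+o(1)}\sum_{j=1}^{k-1}\Big(n^{-1/4}\sum_{s\le n}s^{\gamma-2}\Big)^j\le n^{-(k-1)\gamma-1-\kappa+o(1)}.$$

On the other hand, $\binom Nt=O(2^N/n)$. The one-block assignments alone therefore give $m(g)\ge c\,n^{-(k-1)\gamma-1}\mathbb P_0(g)$ for every $g$.

Let $\zeta(g)$ be the posterior probability of at least two nonempty blocks. The last two bounds show that $\mathbb E_0[\zeta;\mathcal A]\le n^{-\kappa+o(1)}$. By (10) and Markov's inequality,
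$$\zeta(G)\le n^{-\kappa/2+o_P(1)}\quad\text{under }\mathbb P_1.\tag{11}$$

**Step 3: the one-block $p$-value.** With one block, the fiber consists of all graphs with the observed number $t$ of edges. On it, $\chi^2$ is an increasing function of $\sum_u\deg(u)^2$.

We use Theorem 1.1 of Goldschmidt et al. (2020), applied to the path with two edges. It states that if $t/N\to1/2$ and $1\ll y\ll\sqrt n$, then for a uniform graph with $t$ edges, $\sum_u\deg(u)^2$ exceeds its mean by $yn^{3/2}$ with probability $\exp(-(4+o(1))y^2)$.

On the fiber, $\sum\deg(u)^2$ and $\sum\delta_u^2$ differ by a constant. If $|t-N/2|\le\ell n$, the hypergeometric variance formula shows that $\sum\delta_u^2$ has mean $n^2/4+O(\ell^2n)$ on the fiber. By (9), the observed excess corresponds to $y=(1+o_P(1))\eta^2n^{3/2}/16$, so that $4y^2=(\kappa/2+o_P(1))\log n$.

The one-block $p$-value $p_1$ is therefore $n^{-\kappa/2+o_P(1)}$. Since $(1-\zeta)p_1\le p_{\rm bayes}\le p_1+\zeta$, the theorem follows from (11). $\square$
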